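# Equivalence of Calibration and Augmented Estimators in Survey Data Integration: An Exact-Identity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight calibration allows a small survey that measures a costly covariate to borrow precision from a larger survey of the same population. The main theorem of Lu and Wang (2026) states that the resulting regression estimator equals an augmented estimator up to $o_p(n_1^{-1/2})$, where $n_1$ is the size of the small survey. Their proof combines five first-order expansions. We give a simpler proof that uses none of them. Eliminating the multiplier from the two defining equations shows that the calibration estimator is exactly an augmented estimator, and the theorem follows from the continuity of its coefficient matrix. One argument covers pooled-sample and external-sample calibration, establishes existence and uniqueness of the estimators, and improves the remainder to $O_p(n_1^{-1})$.

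## 1 Introduction

Health surveys often measure a costly covariate only in a small "internal" sample. The outcome and the inexpensive covariates may also be recorded in a much larger "external" sample from the same finite population (FP). A surrogate regression, in which a prediction stands in for the costly covariate, can be fitted to both samples and used to sharpen the regression of interest.

There are two established ways to do this. Augmentation adds to the internal estimator a matrix multiple of the difference between two surrogate fits (Chen and Chen, 2000). Calibration adjusts the sampling weights to reproduce the totals of auxiliary variables (Deville and Särndal, 1992). For regression, these variables are estimated influence functions (Breslow et al., 2009; Lumley et al., 2011) or estimating functions of a working model (Wang et al., 2023; Wang, 2025). Lu and Wang (2026) developed calibration for two independent complex surveys. Their Theorem 3.1 states that calibration and augmentation agree to first order, which gives design consistency.

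The proofs of such equivalences that we know linearize each estimator about its population value and then match the linear terms. Lu and Wang expand the internal estimator, two surrogate estimators, the multiplier and the calibration estimator, and they repeat the calculation for summary data. Zang et al. (2023) obtain an empirical likelihood analogue by subtracting two expansions. Kluger and Bates (2026) prove asymptotic linearity of a raking-type estimator under multiwave sampling. The delicate step on this route is the expansion of the calibration estimator, whose weights depend on both the multiplier and the fitted surrogate model. Lu and Wang treat it by substituting population influence functions for the estimated ones and reusing the expansion derived for design weights.

In this paper, we compare the estimators directly with each other. The surrogate fit and the outcome fit are both displaced by an exact matrix multiple of the same multiplier. Eliminating the multiplier gives a finite-sample identity that already has the form of the theorem. It remains only to check that the estimators lie near their FP values, which a proof by linearization also requires.

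The ingredients are classical. The elimination is the algebra of the generalized regression (GREG) estimator (Deville and Särndal, 1992). Wang (2025) writes the calibration constraint as a surrogate score equation, and Lu and Wang note that scores and influence functions give the same weights. Writing a score at a competing estimator as a Hessian times the difference of the estimators is familiar from specification testing (White, 1982; Ruud, 1984). We locate the estimators by the usual concavity argument (Fahrmeir and Kaufmann, 1985). Our contribution is to combine these steps so that the linearizations are unnecessary.

Section 2 fixes the notation. Sections 3 and 4 state the results for external microdata and for summary data. Section 5 derives the variance and the limiting distribution, and Section 6 discusses the scope of the argument. The Supplementary Materials contain complete proofs, which use no result from the papers above.

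## 2 Model and Notation

The FP is $\mathcal U=\{1,\dots,N\}$. Unit $i$ has an outcome $y_i$, covariates $x_i$, and surrogate covariates $x_i^*$ in which the costly component is predicted or omitted. The outcome and surrogate scores are

$$u_i(\beta)=\{y_i-g^{-1}(x_i^\top\beta)\}x_i,\qquad u_i^*(\beta^*)=\{y_i-g^{-1}(x_i^{*\top}\beta^*)\}x_i^*,$$

where $g$ is the logit, identity or log link. Each score is the gradient of a smooth concave function. The targets $\beta_{FP}$ and $\beta^*_{FP}$ make the FP totals of the scores zero. Neither model needs to be correct.

The internal sample $s_1$ and the external sample $s_2$ have sizes $n_1\le n_2$, and $n=n_1+n_2$. For $k=1,2$, the inclusion probabilities are $\pi_i^{(s_k)}$ and the weights are $w_i^{(s_k)}=1/\pi_i^{(s_k)}$. We observe $(y_i,x_i^*)$ in both samples and $x_i$ in $s_1$ only. The design assumptions are:

- **(A.1)** Both samples are drawn from $\mathcal U$, and all inclusion probabilities are positive.
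- **(A.2)** The two samples are independent.

Assumption (A.2) is used only in Section 5.

For any array $h_i$, write

$$\langle h\rangle_{FP}=\frac1N\sum_{i\in\mathcal U}h_i,\qquad \langle h\rangle_k=\frac1N\sum_{i\in s_k}w_i^{(s_k)}h_i,\qquad \langle h\rangle_S=\frac{n_1}{n}\langle h\rangle_1+\frac{n_2}{n}\langle h\rangle_2 .$$

The internal estimator $\widehat\beta_{s_1}$ is the root of $\langle u\rangle_1$. The surrogate estimators $\widehat\beta^*_{s_1}$, $\widehat\beta^*_{s_2}$ and $\widehat\beta^*_S$ are the roots of $\langle u^*\rangle_1$, $\langle u^*\rangle_2$ and $\langle u^*\rangle_S$.

With $\partial$ denoting the Jacobian, define four matrix functions of $\theta=(\beta,\beta^*)$:

$$H=\langle-\partial u\rangle_1,\qquad H^*=\langle-\partial u^*\rangle_1,\qquad C=\langle u\,u^{*\top}\rangle_1,\qquad V=\langle u^*u^{*\top}\rangle_1. \tag{1}$$

Let $H_{FP}$, $H^*_{FP}$, $C_{FP}$ and $V_{FP}$ be the corresponding FP means at $\theta_{FP}=(\beta_{FP},\beta^*_{FP})$. The influence functions are

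$$\Delta_i=(NH_{FP})^{-1}u_i(\beta_{FP}),\qquad \Delta_i^*=(NH^*_{FP})^{-1}u_i^*(\beta^*_{FP}),$$

and the coefficient matrix of Lu and Wang is

$$\Theta=\Big(\sum_{i\in s_1}w_i^{(s_1)}\Delta_i^*\Delta_i^{*\top}\Big)^{-1}\sum_{i\in s_1}w_i^{(s_1)}\Delta_i^*\Delta_i^\top .$$

Substituting the definitions of $\Delta_i$ and $\Delta_i^*$ gives

$$\Theta^\top=H_{FP}^{-1}\;C(\beta_{FP},\beta^*_{FP})\;V(\beta^*_{FP})^{-1}\,H^*_{FP}. \tag{2}$$

Its population counterpart is $\Theta_{FP}^\top=H_{FP}^{-1}C_{FP}V_{FP}^{-1}H^*_{FP}$.

## 3 Pooled-Sample Calibration with Microdata from $s_2$

**Algorithm 1** (Lu and Wang, 2026; GREG version).

a. Compute the predictions $x_i^*$ and the pooled surrogate estimator $\widehat\beta^*_S$.

b. Set $\widehat\Delta_i^*=J^{-1}u_i^*(\widehat\beta^*_S)$, where $J=N\langle\partial u^*(\widehat\beta^*_S)\rangle_S$.

c. Set $F_i=1+\eta^\top\widehat\Delta_i^*$, with $\eta$ chosen so that $\langle F\widehat\Delta^*\rangle_1=\langle\widehat\Delta^*\rangle_S$.

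d. Obtain $\widehat\beta_{\mathrm{p.clb}}$ by solving $\langle F\,u(\beta)\rangle_1=0$.

We use Conditions R1–R4 of Section S1.1. Lu and Wang write their algorithm and proofs for logistic regression, and in that case R1–R4 follow from their Conditions C1–C6.

**Theorem 3.1 (Consistency and augmented form).** *Assume (A.1) and R1–R4. With probability tending to one, $\widehat\beta_{s_1}$, $\widehat\beta^*_{s_1}$, $\widehat\beta^*_S$ and $\widehat\beta_{\mathrm{p.clb}}$ exist and are unique. Moreover, $\widehat\beta_{\mathrm{p.clb}}=\beta_{FP}+O_p(n_1^{-1/2})$ and*

$$\widehat\beta_{\mathrm{p.clb}}=\widehat\beta_{s_1}+\Theta^\top\big(\widehat\beta^*_S-\widehat\beta^*_{s_1}\big)+O_p(n_1^{-1}). \tag{3}$$

This contains Theorem 3.1 of Lu and Wang, whose remainder is $o_p(n_1^{-1/2})$.

In step c, the right-hand side is zero by the definition of $\widehat\beta^*_S$. The matrix $J^{-1}$ is common to all units, so it cancels from the constraint and can be absorbed into $\eta$. With $\widetilde\beta^*=\widehat\beta^*_S$ and $\widetilde\beta=\widehat\beta_{\mathrm{p.clb}}$, steps c and d are therefore equivalent to

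$$\langle F\,u^*(\widetilde\beta^*)\rangle_1=0,\qquad \langle F\,u(\widetilde\beta)\rangle_1=0,\qquad\text{where } F_i=1+\eta^\top u_i^*(\widetilde\beta^*). \tag{4}$$

**Lemma 3.2 (Exact augmented form).** *Let $\widetilde\beta^*$ be any vector, and let $(\eta,\widetilde\beta)$ solve (4). Let $\bar H$ be the average of $H$ over the segment from $\widehat\beta_{s_1}$ to $\widetilde\beta$. Let $\bar H^*$ be the average of $H^*$ over the segment from $\widehat\beta^*_{s_1}$ to $\widetilde\beta^*$. If $\bar H$ and $V(\widetilde\beta^*)$ are nonsingular, then*

$$\widetilde\beta=\widehat\beta_{s_1}+\bar H^{-1}\,C(\widetilde\beta,\widetilde\beta^*)\,V(\widetilde\beta^*)^{-1}\,\bar H^*\,\big(\widetilde\beta^*-\widehat\beta^*_{s_1}\big). \tag{5}$$

*Remark.* The four matrices in (5) correspond, factor by factor, to those in (2). The remainder in (3) is just the error made in replacing one product by the other. Sections S1.2 and S1.3 give the proofs.

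## 4 External-Sample Calibration with Summary Data from $s_2$

When only $\widehat\beta^*_{s_2}$ is available from the external survey, Algorithm 2 of Lu and Wang solves (4) with $\widetilde\beta^*=\widehat\beta^*_{s_2}$. Call the solution $\widehat\beta_{\mathrm{e.clb}}$. Lemma 3.2 holds for every $\widetilde\beta^*$, so the same proof applies.

**Theorem 4.1 (Consistency and augmented form with summary data).** *Assume (A.1) and R1–R4. With probability tending to one, $\widehat\beta^*_{s_2}$ and $\widehat\beta_{\mathrm{e.clb}}$ exist and are unique. Moreover, $\widehat\beta_{\mathrm{e.clb}}=\beta_{FP}+O_p(n_1^{-1/2})$ and*

$$\widehat\beta_{\mathrm{e.clb}}=\widehat\beta_{s_1}+\Theta^\top\big(\widehat\beta^*_{s_2}-\widehat\beta^*_{s_1}\big)+O_p(n_1^{-1}). \tag{6}$$

## 5 Sampling Variance and Limiting Distribution

Lu and Wang also state that both estimators are asymptotically normal. This needs a central limit theorem for the two designs, which is not among their listed conditions. Section S2.2 gives an example that satisfies all those conditions and has non-normal limits. We therefore make this standard assumption explicit. As in their variance calculation, the predictions $x_i^*$ are treated as fixed FP values in this section.

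Let $(\widetilde\beta,a)$ be $(\widehat\beta_{\mathrm{p.clb}},\,n_2/n)$ or $(\widehat\beta_{\mathrm{e.clb}},\,1)$. Define the mean-zero Horvitz–Thompson totals

$$T_1=\sum_{i\in s_1}w_i^{(s_1)}\big(\Delta_i-a\,\Theta_{FP}^\top\Delta_i^*\big),\qquad T_2=a\sum_{i\in s_2}w_i^{(s_2)}\,\Theta_{FP}^\top\Delta_i^* .$$

**Corollary 5.1.** *Under (A.1) and R1–R4,*

$$\widetilde\beta-\beta_{FP}=T_1+T_2+O_p(n_1^{-1}). \tag{7}$$

*Suppose also that (A.2) holds and that, for $k=1,2$, $n_1\mathrm{Var}(T_k)\to\Sigma_k$ and $\sqrt{n_1}\,T_k\xrightarrow{d}N(0,\Sigma_k)$. Then*

$$\sqrt{n_1}\,(\widetilde\beta-\beta_{FP})\xrightarrow{d}N(0,\Sigma_1+\Sigma_2).$$

**(A) Pooled-sample calibration.** In the notation of Lu and Wang, $U_\beta=-NH_{FP}$ and $b=N^{-1}H_{FP}^{-1}C_{FP}V_{FP}^{-1}$. Thus $\Delta_i=-U_\beta^{-1}u_i$ and $\Theta_{FP}^\top\Delta_i^*=b\,u_i^*$ at $\theta_{FP}$. Expanding $\mathrm{Var}(T_1)+\mathrm{Var}(T_2)$ gives the linearization variance in their equation (13).

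**(B) External-sample calibration.** Here $\mathrm{Var}(T_2)=\Theta_{FP}^\top W\Theta_{FP}$, where $W$ is the linearization variance of $\widehat\beta^*_{s_2}$. The corresponding term of their equation (14) has $H_{FP}^{-1}C_{FP}$ in place of $\Theta_{FP}^\top$. The two agree under the information identity $V_{FP}=H^*_{FP}$. In general, the factor $V_{FP}^{-1}H^*_{FP}$ must be kept.

## 6 Discussion

The equivalence of calibration and augmentation comes from the algebraic identity (5). The sampling design is needed only to place the estimators and the four matrices near their FP values. Estimated auxiliary variables cause no extra work, because the identity holds at the estimates actually used.

The argument has two limitations. First, the exact elimination relies on $F_i$ being linear in $\eta$. It covers the GREG weights of Lu and Wang's theorem, but exponential raking would need a further step. Second, we obtain statements in probability and in distribution, and make no claim about convergence of the exact moments of the estimators.

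---

# Supplementary Materials

## S1 Proofs for $\widehat\beta_{\mathrm{p.clb}}$ and $\widehat\beta_{\mathrm{e.clb}}$

### S1.1 Regularity Conditions

Limits are taken along a sequence of populations and designs with $n_1\to\infty$ and fixed parameter dimensions. Let $M=\langle M_i\rangle_1$ stand for any of the four matrices in (1). Let $B$ be a ball of fixed radius about $\theta_{FP}$.

- **R1.** For $k=1,2$, $\langle h\rangle_k=\langle h\rangle_{FP}+O_p(n_k^{-1/2})$ when $h_i$ is $u_i$, $u_i^*$ or $M_i$, evaluated at $\theta_{FP}$.
- **R2.** On $B$, each $M_i$ has norm and Lipschitz constant at most $L_i$, where $\langle L\rangle_k=O_p(1)$ for $k=1,2$.
- **R3.** $\max_{i\in s_1}\sup_B\|u_i^*\|=o_p(n_1^{1/2})$.
- **R4.** The eigenvalues of $H_{FP}$, $H^*_{FP}$ and $V_{FP}$ are at least a constant $\lambda>0$.

As in Lu and Wang, the conditions are imposed on the predictions $x_i^*$ actually used. The proofs in Sections S1.2 and S1.3 do not require these to be nonrandom.

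*Verification for logistic regression.* Lu and Wang assume:

- root-$n_k$ consistency of weighted means (C1);
- inclusion probabilities bounded below by some $c_1>0$ (C2);
- bounded FP third moments of $x_i$ and $x_i^*$, and a bounded second moment of $y_i$ (C3);
- positive definiteness of $H_{FP}$, of $H^*_{FP}$ and of the second-moment matrix of the surrogate influence functions (C4–C6).

As usual, positive definiteness is understood uniformly along the sequence, with the influence functions on the scale $N\Delta_i^*$.

Condition R1 is a case of C1. Condition R4 follows from C4–C6, because $u_i^*(\beta^*_{FP})=H^*_{FP}\,N\Delta_i^*$.

Put $m_i=1+\|x_i\|+\|x_i^*\|$. A binary residual and the first two derivatives of the inverse logit are bounded by one. Hence the scores, their first derivatives and their second derivatives are bounded everywhere by $m_i$, $m_i^2$ and $m_i^3$, respectively. So R2 holds with $L_i=2m_i^3$, by C1 and C3.

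Finally, C2 gives $n_1\ge c_1N$. Therefore $\max_i m_i^3\le\sum_{i\in\mathcal U}m_i^3=O(n_1)$, which gives R3.

*Other links.* For the identity and log links, C3 does not bound the matrices $C$ and $V$ that define $\Theta$. Conditions R2 and R3 are the corresponding moment conditions for those links.

### S1.2 Proof of the Exact Identity (Lemma 3.2)

Write $C=C(\widetilde\beta,\widetilde\beta^*)$ and $V=V(\widetilde\beta^*)$. After substituting $F_i$, the equations (4) read

$$\langle u^*(\widetilde\beta^*)\rangle_1+V\eta=0,\qquad \langle u(\widetilde\beta)\rangle_1+C\eta=0 .$$

The functions $\langle u^*\rangle_1$ and $\langle u\rangle_1$ vanish at $\widehat\beta^*_{s_1}$ and $\widehat\beta_{s_1}$, and their Jacobians are $-H^*$ and $-H$. By the fundamental theorem of calculus, the two equations are equivalent to

$$V\eta=\bar H^*\big(\widetilde\beta^*-\widehat\beta^*_{s_1}\big),\qquad C\eta=\bar H\big(\widetilde\beta-\widehat\beta_{s_1}\big). \tag{S1}$$

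Eliminating $\eta$ gives (5). ∎

### S1.3 Proof of Theorems 3.1 and 4.1

**Lemma S.1 (Location of a root).** *Let $G$ be the gradient of a smooth concave function on $\mathbb R^d$. Suppose that $-\partial G\succeq cI$ on the closed ball of radius $\rho$ about $v_0$, and that $\|G(v_0)\|<c\rho$. Then $G$ has exactly one root, and it lies within $\|G(v_0)\|/c$ of $v_0$.*

*Proof.* For $v$ in the ball, integration along the segment from $v_0$ gives

$$(v-v_0)^\top G(v)\le\|v-v_0\|\,\big\{\|G(v_0)\|-c\|v-v_0\|\big\}.$$

The right side is negative on the boundary. The maximizer of the function over the ball is therefore interior, and so is a root. The same inequality bounds its distance from $v_0$. The roots are the global maximizers and form a convex set, so strict concavity on the ball excludes a second root. ∎

Put $\epsilon=n_1^{-1/2}$. Let $\widetilde\beta^*$ be $\widehat\beta^*_S$ for Theorem 3.1 and $\widehat\beta^*_{s_2}$ for Theorem 4.1. By R1 and R2, $M_{FP}=O_p(1)$, and there is a single $K=O_p(1)$ such that

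$$\|M(\theta)-M_{FP}\|\le K\big(\epsilon+\|\theta-\theta_{FP}\|\big)\qquad\text{for all }\theta\in B. \tag{S2}$$

Since $n_2\ge n_1$, this also holds when $M$ is computed with $\langle\cdot\rangle_2$ or $\langle\cdot\rangle_S$. The statements below hold with probability tending to one.

*The uncalibrated estimators.* Take $\rho=n_1^{-1/4}$. By (S2) and R4, the matrices $H$, $V$ and all three versions of $H^*$ are $\succeq(\lambda/2)I$ within distance $\rho$ of the FP values. By R1, the weighted mean scores at the FP values are $O_p(\epsilon)=o_p(\rho)$. Lemma S.1 shows that $\widehat\beta_{s_1}$, $\widehat\beta^*_{s_1}$ and $\widetilde\beta^*$ exist, are unique, and lie within $O_p(\epsilon)$ of their FP values. In particular, $V(\widetilde\beta^*)$ is nonsingular, as is $J$ in the pooled case.

*The calibration estimator.* The first equation of (S1) does not involve $\widetilde\beta$, and it determines a unique $\eta=O_p(\epsilon)$. By R3, $F_i\ge1/2$ for all $i\in s_1$. Thus $G(\beta)=\langle F\,u(\beta)\rangle_1$ is the gradient of a concave function, and $-\partial G\succeq H/2$. Also,

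$$G(\beta_{FP})=\langle u(\beta_{FP})\rangle_1+C(\beta_{FP},\widetilde\beta^*)\,\eta=O_p(\epsilon).$$

Lemma S.1 with $c=\lambda/4$ gives a unique root $\widetilde\beta=\beta_{FP}+O_p(\epsilon)$.

*The augmented form.* Every matrix in (5) is evaluated at, or averaged over, points within $O_p(\epsilon)$ of $\theta_{FP}$. By (S2), each of the four matrices in (5), and each of those in (2), equals its FP counterpart up to $O_p(\epsilon)$. By R4, the same is true of the inverses that appear. Both products therefore equal $\Theta_{FP}^\top+O_p(\epsilon)$. Since $\widetilde\beta^*-\widehat\beta^*_{s_1}=O_p(\epsilon)$, replacing the product in (5) by $\Theta^\top$ changes the right side by $O_p(\epsilon^2)$. This proves (3) and (6). ∎

## S2 Limiting Distribution of $\widehat\beta_{\mathrm{p.clb}}$ and $\widehat\beta_{\mathrm{e.clb}}$

### S2.1 Proof of Corollary 5.1

Integrating $H$ from $\beta_{FP}$ to $\widehat\beta_{s_1}$ and using (S2) gives

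$$\langle u(\beta_{FP})\rangle_1=\{H_{FP}+O_p(\epsilon)\}(\widehat\beta_{s_1}-\beta_{FP}).$$

Hence $\widehat\beta_{s_1}-\beta_{FP}=N\langle\Delta\rangle_1+O_p(\epsilon^2)$. The same step applies to $\widehat\beta^*_{s_1}$ and to $\widetilde\beta^*$, which is the root of $(1-a)\langle u^*\rangle_1+a\langle u^*\rangle_2$. Subtracting these two expansions gives

$$\widetilde\beta^*-\widehat\beta^*_{s_1}=aN\big(\langle\Delta^*\rangle_2-\langle\Delta^*\rangle_1\big)+O_p(\epsilon^2).$$

Substituting into (3) or (6), with $\Theta=\Theta_{FP}+O_p(\epsilon)$, yields (7). Under (A.2), $T_1$ and $T_2$ are independent. The normal limit then follows from Slutsky's theorem. ∎

### S2.2 Why a Central Limit Condition Is Needed

For an integer $t\to\infty$, take three clusters labelled $j\in\{-1,0,1\}$, each containing $4t^2$ units. In each cluster, half the units have $x_i=x_i^*=(1,1)^\top$ and half have $x_i=x_i^*=(1,-1)^\top$. In each half of cluster $j$, exactly $t^2+jt$ units have $y_i=1$, and the rest have $y_i=0$. Use the logit link.

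Draw $j_1$ and $j_2$ independently and uniformly from $\{-1,0,1\}$. Let $s_1$ be cluster $j_1$, and let $s_2$ consist of the two clusters other than $j_2$.

The inclusion probabilities are $1/3$ and $2/3$, and $\sqrt{n_1}=2t$. Each of the four possible values of $(y_i,x_i)$ has FP frequency $1/4$ and weighted frequency $1/4+O(1/t)$ in both samples. Also, $\beta_{FP}=\beta^*_{FP}=0$ and $H_{FP}=H^*_{FP}=V_{FP}=I/4$. Thus (A.1), (A.2) and C1–C6 all hold.

Since $u_i=u_i^*$, equation (4) and uniqueness give $\widetilde\beta=\widetilde\beta^*$ for large $t$. The slope is zero, and the intercept is the logit of the weighted proportion with $y_i=1$. That proportion is

$$\frac12+\frac{j_1-j_2}{6t}\ \text{ in the pooled sample},\qquad \frac12-\frac{j_2}{4t}\ \text{ in } s_2 .$$

After multiplication by $\sqrt{n_1}$, the intercepts of $\widehat\beta_{\mathrm{p.clb}}$ and $\widehat\beta_{\mathrm{e.clb}}$ converge to $4(j_1-j_2)/3$ and $-2j_2$, respectively. Both limits are nondegenerate and discrete, so neither is normal.
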